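# Confounder Detection in High Dimensional Linear Models using Damped Moments of Spectral Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a scalar confounder can be detected from second order statistics in a high dimensional linear model with rotation invariant coefficients. The first moment deviation of Liu and Chan vanishes, for every non-constant noise spectrum, at some size of the confounder's loading vector. We replace it by a damped moment deviation and prove a lower bound that holds in every dimension and for every positive definite noise covariance. In their setting, the new deviation detects the confounder unless the noise spectrum is a free generalized inverse Gaussian law of index zero, matched to the size of the loading vector. This exception cannot be removed: for these spectra no test has worst case power above its level, even when the covariance matrix is known exactly. For well conditioned models we also find the detection boundary. If $c$ is the effect of the confounder on the target and $\Delta$ is the distance of the spectrum from the exceptional laws, consistent detection in dimension $n$ is possible exactly when $\sqrt n\,c^2\Delta\to\infty$.

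## 1 Introduction

A regression coefficient can be misleading about causal influence when a hidden variable drives both the predictors and the target. One would like to check for such a variable from the data. We work in the model of Janzing and Schölkopf (2017), with $n\ge2$ predictors $X$, a target $Y$ and a hidden scalar $Z$:

$$X=bZ+E,\qquad Y=a^TX+cZ+F. \tag{1}$$

Here $Z,E,F$ are centered and independent, $\operatorname{Var}Z=1$, $\operatorname{Var}F=\sigma^2$, and the covariance $\Sigma_E$ of $E$ is positive definite. We suppress the dependence on $n$. The covariance of $X$ is $\Sigma_X=\Sigma_E+bb^T$, and the regression vector is

$$\tilde a=\Sigma_X^{-1}\Sigma_{XY}=a+w,\qquad w=c\,\Sigma_X^{-1}b .$$

There are two cases to tell apart.

1. Causal cases: $c\,b=0$, so that $\tilde a=a$.
2. Confounding cases: $c\,b\ne0$. The confounding strength $\beta=\|w\|^2/(\|a\|^2+\|w\|^2)$ is then positive.

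If $a$ has a uniformly random direction, it spreads evenly over the eigenvectors of $\Sigma_X$, whereas $w$ usually does not. Liu and Chan (2018) measured this difference by the first moment of a spectral measure, and their main theorem computes the limit of the resulting deviation. It leaves two gaps.

1. For every non-constant limiting spectrum of $\Sigma_E$, the limit is zero at some value of $\|b\|$. The theorem does not say whether another statistic would succeed there.
2. It is a limit theorem for well conditioned matrices. It gives no rate, and it covers decaying spectra only under an additional postulate.

Which confounders can be detected at all? The answer involves the laws

$$\rho_{s,r}(d\lambda)=\frac{(\lambda+s)\sqrt{\big(2r^2\lambda-(\lambda-s)^2\big)_+}}{2\pi r^2\lambda^2}\,d\lambda,\qquad s,r>0, \tag{2}$$

which we call *masking laws*. Let $\Delta$ be the distance, defined in Section 3, from the spectrum of $\Sigma_E$ to the curve $\{\rho_{s,\|b\|}:s>0\}$. We introduce a deviation $\mathcal S(\tilde a)$ without tuning parameters, which is $O_P(n^{-1/2})$ in causal cases, and prove the following.

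1. For all $n$ and all $\Sigma_E$ we have $\mathcal S(\tilde a)\ge\beta\Delta^2/16-R$ with $\mathbb ER\le24/\sqrt n$. For well conditioned models the bound is linear in $\Delta$ (Theorem 2).
2. In the setting of Liu and Chan, the confounder is identifiable if and only if the limiting spectrum is not on this curve (Theorems 3 and 4). The negative half applies to all tests.
3. Thresholding $\mathcal S$ attains the optimal detection rate, jointly in $n$, $c$ and $\Delta$ (Theorem 5).

## 2 Related work

**Definition 1 (Spectral measures).** Let $A=\sum_i\lambda_iu_iu_i^T$ be positive definite, with orthonormal $u_i$ and $\lambda_1\le\dots\le\lambda_n$. The measure induced by a vector $\phi$ and the tracial measure are

$$\mu_{A,\phi}=\sum_i\langle\phi,u_i\rangle^2\delta_{\lambda_i},\qquad \mu_A^\tau=\frac1n\sum_i\delta_{\lambda_i}.$$

Janzing and Schölkopf (2017) showed that $\mu_{\Sigma_X,\tilde a}$ splits asymptotically into a causal part and a confounding part. They analyzed the latter by rank one perturbation theory and fitted a two-parameter family to the observed measure. To our knowledge, neither their paper nor later work determines when the confounding part differs from a multiple of the tracial measure.

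Liu and Chan (2018) used the deviation

$$\mathcal D(\tilde a)=\big|\tilde a^T\Sigma_X\tilde a-\|\tilde a\|^2\operatorname{tr}(\Sigma_X)/n\big| .$$

Suppose $a,b$ are uniform on spheres of radii $r_a,r_b$, the matrices $\Sigma_E^{\pm1}$ are uniformly bounded, and $\mu^\tau_{\Sigma_E}\to\mu$. With $m_k=\int\lambda^kd\mu$, their Theorem 2 gives

$$\mathcal D(\tilde a)\to\frac{c^2r_b^2}{(1+r_b^2m_{-1})^2}\,\big|m_{-1}-m_{-2}m_1+r_b^2m_{-1}^2\big| \tag{3}$$

in probability. This vanishes at $r_b^2=(m_{-2}m_1-m_{-1})/m_{-1}^2$, which is positive unless $\mu$ is a point mass.

Janzing and Schölkopf (2018) studied a different model with at least $n$ hidden sources. For that model, Rendsburg et al. (2024) gave a consistent estimator of $\beta$ when the spectrum is not degenerate. There the confounding part has covariance proportional to $\Sigma_X^{-1}$ by construction. In model (1), $b$ leans toward the large eigenvalues of $\Sigma_X$, and this can cancel the effect of $\Sigma_X^{-1}$. Other methods use information beyond second moments (Hoyer et al., 2008; Chen et al., 2026).

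The laws (2) are known in free probability as the free generalized inverse Gaussian (GIG) laws of index zero (Féral, 2006; Hasebe and Szpojankowski, 2017). Two ideas from that literature are relevant.

1. Matsumoto and Yor (2001) found an independence property of GIG and gamma variables, which Letac and Wesołowski (2000) extended to matrices. Our lower bounds use its rank one case.
2. Szpojankowski (2017) characterized the free GIG laws by the free version of this property. In his proof, positivity fixes an unknown constant in a quadratic equation for a Cauchy transform; see also Świeca (2021, Lemma 3.1). Our Lemma 4 is a quantitative counterpart of that step, uniform over all spectra.

## 3 Damped moments of spectral measures

**Definition 2 (Damped moment).** For a finite signed measure $\nu$ with compact support in $(0,\infty)$, put

$$M_t(\nu)=\int\frac{\lambda}{\lambda+t}\,d\nu(\lambda),\qquad \|\nu\|_*=\sup_{\operatorname{Re}t\ge0}|M_t(\nu)| .$$

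The ordinary first moment is $\lim_{t\to\infty}tM_t(\nu)$. The norm is invariant under dilations of $(0,\infty)$. Since $|\lambda/(\lambda+t)-\frac12|\le\frac12$, any two probability measures are at distance at most $1$. By the maximum principle and conjugation symmetry, the supremum may be restricted to $t=i\omega$ with $\omega>0$.

If $\nu$ has total mass zero, integration by parts and $\int_0^\infty\omega(\lambda^2+\omega^2)^{-1}d\lambda=\pi/2$ give

$$\|\nu\|_*\le\frac\pi2\sup_x|\nu((0,x])| . \tag{4}$$

The eigenvalues of $A$ and $A+bb^T$ interlace, so

$$\|\mu^\tau_{A+bb^T}-\mu^\tau_A\|_*\le\frac{\pi}{2n}. \tag{5}$$

**Definition 3 (Damped moment deviation).** Put $\mathcal S(0)=0$ and, for $\phi\neq0$,

$$\mathcal S(\phi)=\big\|\mu_{\Sigma_X,\phi/\|\phi\|}-\mu^\tau_{\Sigma_X}\big\|_* .$$

**Definition 4 (Distance from masking).** For a probability measure $\mu$ and $r>0$, put

$$\Delta(\mu,r)=\inf_{s>0}\|\mu-\rho_{s,r}\|_* .$$

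Dilation by $u$ maps $\rho_{s,r}$ to $\rho_{us,\sqrt u\,r}$. Hence $\Delta(\mu^\tau_{uA},\sqrt u\,r)=\Delta(\mu_A^\tau,r)$.

**Lemma 1 (Damped moments of masking laws).** *The law $\rho_{s,r}$ is a probability measure with compact support in $(0,\infty)$, and for $t>0$,*

$$y_{s,r}(t):=1-2M_t(\rho_{s,r})=\frac{2(t-s)}{t+s+\sqrt{(t+s)^2+2r^2t}} . \tag{6}$$

*With $\gamma=r^2/(2s)$ and $z=t/s$, the functions*

$$P_0=\tfrac12(z+z^{-1})+\gamma,\qquad Q_0=\tfrac12(z-z^{-1})+\gamma\big(1-2M_t(\rho_{s,r})\big)$$

*satisfy $P_0^2-Q_0^2=(1+\gamma)^2$ for $\operatorname{Re}t\ge0$, $t\ne0$.*

*Proof.* By dilation take $s=1$. The function $f(\lambda)=\sqrt{(4\gamma\lambda-(\lambda-1)^2)_+}$ is a semicircle with center $1+2\gamma$, whose endpoints have product $1$. Put $J=\sqrt{(t+1)^2+4\gamma t}$. The Stieltjes transform of the semicircle gives

$$\frac1\pi\int\frac{f(\lambda)}{\lambda+t}\,d\lambda=t+1+2\gamma-J\qquad(t\ge0).$$

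Using $\frac{1+\lambda}{\lambda(\lambda+t)}=\frac1{t\lambda}+\frac{t-1}{t(\lambda+t)}$, we obtain

$$M_t=\frac{2\gamma+(t-1)(t+1+2\gamma-J)}{4\gamma t},\qquad 1-2M_t=\frac{(t-1)(J-t-1)}{2\gamma t}=\frac{2(t-1)}{t+1+J}.$$

This is (6), and letting $t\downarrow0$ shows that the mass is $1$. It also gives $Q_0=(t-1)J/(2t)$. Since $P_0-(1+\gamma)=(t-1)^2/(2t)$ and $P_0+(1+\gamma)=J^2/(2t)$, the identity holds for $t>0$. It extends by analyticity. ∎

## 4 $\mathcal S(\tilde a)$ in causal cases

**Assumption 1.** The vector $a$ is uniform on a sphere of radius $r_a$ and is independent of $\Sigma_X$.

**Lemma 2 (Concentration).** *Fix $A$ as in Definition 1 and a unit vector $v$. Let $x$ be uniform on the unit sphere, and put*

$$\chi=\sum_i\langle x,u_i\rangle\langle v,u_i\rangle\delta_{\lambda_i}-\langle x,v\rangle\mu_A^\tau .$$

*Then $\mathbb E\|\mu_{A,x}-\mu_A^\tau\|_*\le7/\sqrt n$ and $\mathbb E\|\chi\|_*\le5/\sqrt n$.*

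*Proof.* Work in the basis $(u_i)$ and write $x=N/\|N\|$ with $N$ standard Gaussian. Put $V_k=\sum_{i\le k}(N_i^2-1)$ and $T=\max_k|\sum_{i\le k}x_i^2-k/n|$. Since $\|N\|$ is independent of $x$, Doob's $L^2$ inequality gives

$$n\,\mathbb ET=\mathbb E\big[\|N\|^2T\big]=\mathbb E\max_k\big|V_k-\tfrac knV_n\big|\le3\sqrt{2n}.$$

By sign symmetry, the partial sums $\sum_{i\le k}x_iv_i$ form a martingale. Its final variance is $1/n$, so the same inequality gives $\mathbb E\sup_\lambda|\chi((0,\lambda])|\le3/\sqrt n$. Now apply (4). ∎

**Theorem 1 (Damped moment coincidence).** *In a causal model satisfying Assumption 1, $\mathbb E\,\mathcal S(\tilde a)\le7/\sqrt n$.*

*Proof.* Here $\tilde a=a$. Condition on $\Sigma_X$ and use Lemma 2. ∎

## 5 $\mathcal S(\tilde a)$ in confounding cases

### 5.1 Rotation invariant generating model

**Assumption 2.** The matrix $\Sigma_E$ is deterministic and positive definite, and $c\ne0$. The vectors $a,b$ are independent and uniform on spheres of radii $r_a\ge0$ and $r_b>0$.

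We assume neither boundedness nor convergence of the spectrum.

### 5.2 Core lemmas

Both lemmas in this subsection are deterministic. For a positive definite $S$ and $b\ne0$, put

$$\Sigma=S+bb^T,\qquad C=1+b^TS^{-1}b,\qquad g=S^{-1}b/\sqrt C . \tag{7}$$

The Sherman–Morrison formula and the matrix determinant lemma give

$$S^{-1}=\Sigma^{-1}+gg^T,\qquad \Sigma^{-1}b=g/\sqrt C,\qquad C=1+g^T\Sigma g=\frac{\det\Sigma}{\det S}. \tag{8}$$

Write $\nu_1=\mu_{S,b/\|b\|}$ and $\nu_2=\mu_{\Sigma,g/\|g\|}$, and set

$$s=\|b\|/\|g\|,\qquad \gamma=\tfrac12\|b\|\,\|g\|=\|b\|^2/(2s).$$

**Lemma 3 (Product identity).** *For $\operatorname{Re}t\ge0$, $t\ne0$ and $z=t/s$,*

$$\big(z+2\gamma(1-M_t(\nu_1))\big)\big(z^{-1}+2\gamma M_t(\nu_2)\big)=C. \tag{9}$$

*Proof.* By the determinant lemma and (8),

$$1+b^T(S+t)^{-1}b=\frac{\det(\Sigma+t)}{\det(S+t)},$$

$$1+g^T(\Sigma^{-1}+t^{-1})^{-1}g=\frac{\det(S^{-1}+t^{-1})}{\det(\Sigma^{-1}+t^{-1})}=C\,\frac{\det(S+t)}{\det(\Sigma+t)} .$$

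The left sides equal $1+2\gamma(1-M_t(\nu_1))/z$ and $1+2\gamma zM_t(\nu_2)$. Multiply them. ∎

For $S=\Sigma_E$ and a random $b$, the measure $\nu_1$ is nearly tracial, while $\nu_2$ is the normalized measure induced by $w$. So a confounder can hide only if $\nu_1$ is close to $\nu_2$. The next lemma shows that this forces a masking law.

**Lemma 4 (Rigidity).** *Let $\varepsilon=\|\nu_1-\nu_2\|_*$. Then $|\sqrt C-1-\gamma|\le\gamma\varepsilon$ and*

$$\|\nu_1-\rho_{s,\|b\|}\|_*\le4\min\big\{\sqrt\varepsilon,\ \sqrt{1+2\gamma}\,\varepsilon\big\}.$$

*Proof.* Put $\bar\nu=(\nu_1+\nu_2)/2$ and

$$P=\tfrac12(z+z^{-1})+\gamma+\gamma M_t(\nu_2-\nu_1),\qquad Q=\tfrac12(z-z^{-1})+\gamma\big(1-2M_t(\bar\nu)\big).$$

The factors in (9) are $P+Q$ and $P-Q$, so $P^2-Q^2=C$. Let $P_0,Q_0$ be as in Lemma 1 with $r=\|b\|$. Then $|P-P_0|\le\gamma\varepsilon$, and $\varepsilon\le1$.

*The real axis determines $C$.* For $z>0$ both factors in (9) are positive, so $P=\sqrt{C+Q^2}$. The function $Q$ passes continuously from $-\infty$ to $+\infty$, so $\min_{z>0}P=\sqrt C$. As $\min_{z>0}P_0=1+\gamma$, the first claim follows.

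*The imaginary axis determines $\bar\nu$.* Take $z=i\omega$ with $\omega>0$, and put

$$\xi=\tfrac12(\omega-\omega^{-1}),\qquad\eta=\tfrac12(\omega+\omega^{-1})=|1+i\xi|,\qquad m=|1+2\gamma+i\xi| .$$

Then $P_0=\gamma+i\xi$ and

$$\max\{|P_0|,1+2\gamma\}\le m\le\eta+2\gamma\le(1+2\gamma)\eta .$$

Subtracting the two quadratic identities and using the first claim,

$$|Q^2-Q_0^2|\le\gamma\varepsilon(2|P_0|+\gamma\varepsilon)+\gamma\varepsilon(2+2\gamma+\gamma\varepsilon)\le4\gamma\varepsilon m .$$

Put $d=|M_t(\bar\nu-\rho_{s,\|b\|})|$ and $V=|Q+Q_0|$. Then $d\le1$ and $|Q-Q_0|=2\gamma d$, so

$$dV\le2\varepsilon m. \tag{10}$$

Every probability measure has $\operatorname{Im}M_t\le0$ at this $t$. Hence $\operatorname{Im}Q\ge\eta$ and $\operatorname{Im}Q_0\ge\eta$. Moreover,

$$Q_0^2=(i\xi-1)(i\xi+1+2\gamma)$$

has modulus $\eta m$ and negative real part, so $\operatorname{Im}Q_0\ge|Q_0|/\sqrt2$. Therefore

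$$V\ge2\eta,\qquad V\ge|Q_0|/\sqrt2=\sqrt{\eta m/2},\qquad 2\gamma d\le V+2|Q_0|\le4V .$$

The second inequality and (10) give

$$d\le2\sqrt2\,\varepsilon\sqrt{m/\eta}\le2\sqrt2\,\sqrt{1+2\gamma}\,\varepsilon .$$

The first and third give

$$d^2V\le2\varepsilon(\eta d+2\gamma d)\le2\varepsilon(V/2+4V),$$

so $d\le3\sqrt\varepsilon$. Take the supremum over $\omega$ and add $\|\nu_1-\bar\nu\|_*=\varepsilon/2$. ∎

### 5.3 $\mathcal S(\tilde a)$

**Theorem 2 (Damped moment deviation).** *Let Assumption 2 hold. Put $\Delta=\Delta(\mu^\tau_{\Sigma_E},r_b)$ and $\kappa=1+r_b^2\|\Sigma_E^{-1}\|$. Then*

$$\mathcal S(\tilde a)\ \ge\ \beta\,\max\Big\{\frac{\Delta^2}{16},\ \frac{\Delta}{4\sqrt\kappa}\Big\}-R,$$

*where $R\ge0$ is a random variable with $\mathbb ER\le24/\sqrt n$.*

*Proof.* The function $\psi(d)=\max\{d^2/16,\ d/(4\sqrt\kappa)\}$ is increasing and $\frac14$-Lipschitz on $[0,1]$. Apply Lemma 4 with $S=\Sigma_E$, and note that $1+2\gamma\le\kappa$. With $e=\|\nu_1-\mu^\tau_{\Sigma_E}\|_*$, it gives

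$$\|\nu_1-\nu_2\|_*\ge\psi(\Delta(\nu_1,r_b))\ge\psi(\Delta)-e/4 .$$

By (8), $w$ is parallel to $g$. Using (5),

$$\mathcal S(w)=\|\nu_2-\mu^\tau_{\Sigma_X}\|_*\ge\psi(\Delta)-\frac54e-\frac\pi{2n}.$$

Write $a=r_ax$ with $x$ uniform on the unit sphere and independent of $b$, and put $v=w/\|w\|$. With $\chi$ as in Lemma 2 for $A=\Sigma_X$,

$$\mu_{\Sigma_X,\tilde a}-\|\tilde a\|^2\mu^\tau_{\Sigma_X}=\|w\|^2(\nu_2-\mu^\tau_{\Sigma_X})+r_a^2(\mu_{\Sigma_X,x}-\mu^\tau_{\Sigma_X})+2r_a\|w\|\chi .$$

Take norms and divide by $r_a^2+\|w\|^2$, which is at least $2r_a\|w\|$. This gives

$$(1+|\langle x,v\rangle|)\,\mathcal S(\tilde a)\ge\beta\,\mathcal S(w)-\mathcal S(x)-\|\chi\|_* .$$

Since $\mathcal S\le1$, the claimed inequality holds with

$$R=\frac54e+\frac\pi{2n}+\mathcal S(x)+\|\chi\|_*+|\langle x,v\rangle| .$$

Apply Lemma 2 to $b/r_b$, and then to $x$ conditionally on $b$. We get $\sqrt n\,\mathbb ER\le\frac{35}4+\frac\pi2+7+5+1<24$. ∎

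Because $\Sigma_E$ is arbitrary, the theorem extends to any number of confounders with Gaussian loadings. It can also be stated in terms of the observed spectrum alone.

**Corollary 1 (Observable bound).** *Let $\Delta_X=\inf_{r>0}\Delta(\mu^\tau_{\Sigma_X},r)$. Under Assumption 2,*

$$\mathcal S(\tilde a)\ge\beta\Delta_X^2/16-R',\qquad R'\ge0,\quad\mathbb ER'\le25/\sqrt n .$$

*The same holds, for every $k\geq1$, in the model $X=\Gamma Z+E$, $Y=a^TX+c^TZ+F$. Here $\operatorname{Cov}Z=I_k$, the vector $c\in\mathbb R^k\setminus\{0\}$ is fixed, $\Gamma$ has i.i.d. centered Gaussian entries independent of $a$, and $w=\Sigma_X^{-1}\Gamma c$.*

*Proof.* By (5), $\Delta\ge\Delta_X-\pi/(2n)$, which gives the first claim. For the second, put $b=\Gamma c/\|c\|$. This is an isotropic Gaussian vector, independent of

$$S=\Sigma_E+\Gamma\big(I-cc^T/\|c\|^2\big)\Gamma^T .$$

We have $\Sigma_X=S+bb^T$ and $w=\|c\|\Sigma_X^{-1}b$. Condition on $(S,\|b\|)$ and use the first claim. ∎

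### 5.4 Identifiability of confounding

A *test* is a measurable function of the covariance matrix of $(X,Y)$ with values in $[0,1]$, read as the probability of reporting a confounder. It has *level* $\alpha$ if its mean is at most $\alpha$ in every causal model satisfying Assumption 1. Its *power* is its mean in a model satisfying Assumption 2. For Gaussian variables the covariance determines the joint law, so tests include all procedures based on any number of samples.

Write $\theta=(r_a,r_b,c,\sigma^2)$ and $\Theta=(0,\infty)^2\times(\mathbb R\setminus\{0\})\times(0,\infty)$. A sequence of models satisfying Assumption 2, with parameters $\theta_n$, has *type* $(\mu,\theta)$ if

$$\sup_n\|\Sigma_E\|<\infty,\qquad\mu^\tau_{\Sigma_E}\to\mu\ \text{ weakly on }[0,\infty),\qquad\theta_n\to\theta\in\Theta .$$

#### General identifiable condition

**Theorem 3 (Identifiability).** *Suppose that $\mu\ne\rho_{s,r_b}$ for all $s>0$ and that $\mu(\{0\})\ne\frac12$. Along every sequence of type $(\mu,\theta)$, the deviation $\mathcal S(\tilde a)$ exceeds a positive constant with probability tending to one. In particular, the test $\mathcal S(\tilde a)>n^{-1/4}$ has level $7n^{-1/4}$ and power tending to one.*

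*Proof.* The level follows from Theorem 1. Since $\|w\|\ge|c|\,\|b\|/\|\Sigma_X\|$, the strength $\beta$ is bounded away from zero. By Theorem 2, it remains to show that $\liminf\Delta>0$.

Suppose not. Then along a subsequence there are $s_n\to s\in[0,\infty]$ such that $y_{s_n,r_{b,n}}(t)\to1-2M_t(\mu)$ for all $t>0$. We read off the limit from (6).

1. If $0<s<\infty$, uniqueness of Stieltjes transforms gives $\mu=\rho_{s,r_b}$.
2. If $s=\infty$, then $M_t(\mu)=1$, which is impossible.
3. If $s=0$, then $1-2M_t(\mu)=2t/\big(t+\sqrt{t^2+2r_b^2t}\big)$. Letting $t\downarrow0$ gives $\mu(\{0\})=\frac12$.

Each case is a contradiction. ∎

The condition on $\mu(\{0\})$ is automatic when $\Sigma_E^{-1}$ is uniformly bounded, as Liu and Chan assume.

#### Eigenvalues are discrete or decay

Masking laws have densities, so Theorem 3 covers every finitely supported $\mu$ on $(0,\infty)$. For example, the limit (3) vanishes for $\mu=\frac12(\delta_1+\delta_2)$ and $r_b^2=\frac13$, but $\mathcal S$ detects this confounder.

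The decaying spectra $\sigma_1/i$ and $\sigma_1e^{-(i-1)}$ both have $\mu=\delta_0$, so they are identifiable for every $r_b>0$. This includes $r_b^2=e\sigma_1/2$, which Liu and Chan list as non-identifiable by the first moment under exponential decay.

#### Non-identifiable models

**Theorem 4 (Impossibility).** *Fix $\gamma>0$ and any sequence of tests of level $\alpha$. For $\theta\in\Theta$ put $\mu_\theta=\rho_{s,r_b}$ with $s=r_b^2/(2\gamma)$.*

1. *For every $\theta$, there is a sequence of type $(\mu_\theta,\theta)$ along which the power has limit superior at most $\alpha$.*
2. *For Lebesgue almost every $\theta$, there is a sequence of this type with $\theta_n=\theta$ for all $n$, along which the power has limit inferior at most $\alpha$.*

*In both cases $\Sigma_E^{-1}$ can be taken uniformly bounded.*

Since $\gamma$ is arbitrary, every masking law is covered. The proof randomizes $\Sigma_E$. We include a perturbation parameter $h\in[0,1]$, which is needed only for Theorem 5.

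Let $S$ be a random positive definite matrix with the matrix GIG density proportional to

$$(\det S)^{-(n+2)/2}\exp\Big(-\frac n{4\gamma}\operatorname{tr}(S+S^{-1})\Big).$$

Independently, let $b_0\sim\mathcal N(0,2\gamma I/n)$, and put $b_h=\sqrt{1+h}\,b_0$. Form $\Sigma,C,g$ from $(S,b_h)$ by (7), and put $G=\sqrt{n/(2\gamma)}\,g$. Below, $K$ denotes constants that do not depend on $n$.

The case $h=0$ of the next lemma is the Matsumoto–Yor property.

**Lemma 5 (Change of variables).** *Given $\Sigma$, the vector $G$ has density proportional to $\exp(-\|x\|^2/2+U(x))$, where $U$ is smooth and even and $\|\nabla^2U\|\le10h\|\Sigma\|^2$. If $h=0$, then $G$ is standard Gaussian and independent of $\Sigma$.*

*Proof.* The map $(S,b_h)\mapsto(\Sigma,b_h)$ has Jacobian $1$ and range $\{\Sigma\succ0,\ b_h^T\Sigma^{-1}b_h<1\}$. For fixed $\Sigma$, this ellipsoid is parametrized bijectively by

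$$b_h=\Sigma g/\sqrt C,\qquad C=1+g^T\Sigma g,\qquad g\in\mathbb R^n .$$

The derivative is $C^{-1/2}\Sigma(I-gg^T\Sigma/C)$, with determinant $C^{-(n+2)/2}\det\Sigma$. Since $\det S=\det\Sigma/C$, the powers of $C$ in the density cancel. By (8),

$$\operatorname{tr}(S+S^{-1})=\operatorname{tr}(\Sigma+\Sigma^{-1})-\|b_h\|^2+\|g\|^2 .$$

Hence the density of $(\Sigma,g)$ is a function of $\Sigma$ times

$$\exp\Big(-\frac n{4\gamma}\|g\|^2+\frac n{4\gamma}\,\frac h{1+h}\,f(g)\Big),\qquad f(g)=\|b_h\|^2=\frac{g^T\Sigma^2g}{1+g^T\Sigma g}.$$

In the variable $u=\Sigma^{1/2}g$, with $C=1+\|u\|^2$, the Hessian of $f$ is

$$\frac{2\Sigma}C-\frac{4(\Sigma uu^T+uu^T\Sigma)+2(u^T\Sigma u)I}{C^2}+\frac{8(u^T\Sigma u)uu^T}{C^3}.$$

Its norm is at most $20\|\Sigma\|$, so $\|\nabla_g^2f\|\le20\|\Sigma\|^2$. Rescaling $g$ to $G$ finishes the proof. ∎

**Lemma 6 (Spectrum of $S$).** *There is $B_1=B_1(\gamma)\geq1$ such that all eigenvalues of $S$ lie in $[1/B_1,B_1]$ with probability tending to one. There are random variables $s'$, tending to $1$ in probability, such that*

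$$\|\mu_S^\tau-\rho_{s',\|b_0\|}\|_*=O_P(n^{-1/2}).$$

*Moreover, $\mu_S^\tau\to\rho_{1,\sqrt{2\gamma}}$ weakly and $b_0^TS^{-1}b_0\to2\gamma+\gamma^2$, both in probability.*

*Proof.* For the first claim we use a standard argument for log-gases. By Weyl's integration formula, one unordered eigenvalue, given the others $\lambda_j$, has density proportional to

$$W(\lambda)\prod_j|\lambda-\lambda_j|,\qquad W(\lambda)=\lambda^{-(n+2)/2}e^{-n(\lambda+1/\lambda)/(4\gamma)} .$$

The function $x\mapsto\int_1^2\log|\lambda-x|\,d\lambda-\log(1+x)$ is bounded on $[0,\infty)$. By Jensen's inequality on $[1,2]$, the normalizing constant is therefore at least $e^{-Kn}\prod_j(1+\lambda_j)$. Since $|\lambda-\lambda_j|\le(1+\lambda)(1+\lambda_j)$, the density is at most $e^{Kn}(1+\lambda)^nW(\lambda)$. For $B_1$ large, this is at most $e^{-n(\lambda+1/\lambda)/(8\gamma)}$ outside $[1/B_1,B_1]$. Integrate and take a union bound over the $n$ eigenvalues.

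Now take $h=0$. The vector $b_0$ is isotropic and independent of $S$. By Lemma 5, $g$ is isotropic and independent of $\Sigma$. Lemma 2 and (5) show that $\|\nu_1-\mu_S^\tau\|_*$ and $\|\nu_1-\nu_2\|_*$ are $O_P(n^{-1/2})$.

Both $\|b_0\|^2$ and $\|g\|^2$ tend to $2\gamma$. Thus $s'=\|b_0\|/\|g\|\to1$ and $\frac12\|b_0\|\|g\|\to\gamma$. Lemma 4 gives the displayed bound and $C\to(1+\gamma)^2$. Weak convergence follows from (6) and the first claim. ∎

We now build a random confounded model. Fix sequences $h=h_n\in[0,1]$ and $\zeta=\zeta_n\in(0,1]$, and a probability density $p$ on $\Theta$. Draw $\theta'=(r_a,r_b,c',\sigma^2)$ from $p$ and a standard Gaussian vector $N$, independently of each other and of $(S,b_0)$. Set

$$a=r_a\frac N{\|N\|},\qquad b=r_b\frac{b_h}{\|b_h\|},\qquad c=\zeta c',\qquad\Sigma_E=\frac{r_b^2}{\|b_h\|^2}\,S . \tag{11}$$

Given $(\theta',S,\|b_0\|)$, this model satisfies Assumption 2. Knowing the covariance of $(X,Y)$ is equivalent to knowing $(\Sigma_X,\tilde a,\tilde\sigma^2)$, where $\tilde\sigma^2=\operatorname{Var}(Y-\tilde a^TX)$.

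**Lemma 7 (Decoupling).** *In model (11), the law of $(\Sigma_X,\tilde a,\tilde\sigma^2)$ is within $o(1)$ in total variation of the law of*

$$\Big(\ell_0\Sigma,\ \frac{\ell_1N+\zeta\ell_2G}{\sqrt n},\ \ell_3\Big), \tag{12}$$

*where $\ell=(\ell_0,\dots,\ell_3)$ is independent of $(\Sigma,G,N)$ and $\ell_0,\ell_1,\ell_3>0$. If $p$ is supported on $[1,2]^4$, then $0<\ell_2/\ell_1\le K$.*

*Proof.* By (8), $w=c\|b_h\|\,g/(r_b\sqrt C)$ and $\tilde\sigma^2=\sigma^2+c^2/C$. So the observed triple equals (12) exactly if we take $\ell=\Phi_{z,\zeta}(\theta')$, where $z=(\|N\|^2/n,\ \|b_h\|^2,\ C)$ and

$$\Phi_{z,\zeta}(\theta')=\Big(\frac{r_b^2}{z_2},\ \frac{r_a}{\sqrt{z_1}},\ \frac{c'}{r_b}\sqrt{\frac{2\gamma z_2}{z_3}},\ \sigma^2+\frac{\zeta^2c'^2}{z_3}\Big).$$

By Lemma 6, $z-\bar z\to0$ in probability, where

$$\bar z=\big(1,\ 2\gamma(1+h),\ 1+(1+h)(2\gamma+\gamma^2)\big)$$

is deterministic and stays in a compact subset of $(0,\infty)^3$.

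Each $\Phi_{z,\zeta}$ is a diffeomorphism of $(0,\infty)^2\times\mathbb R^2$, depending smoothly on $(z,\zeta)\in(0,\infty)^3\times[0,1]$. The image of $p$ under it is continuous in $(z,\zeta)$ for the total variation distance. For continuous $p$ of compact support this follows by change of variables, and for general $p$ by approximation in $L^1$.

Now condition on $(S,b_0,N)$, which is independent of $\theta'$. Uniform continuity on compact sets shows that replacing $z$ by $\bar z$ changes the joint law of $(\ell,S,b_0,N)$ by $o(1)$. The vector $\ell=\Phi_{\bar z,\zeta}(\theta')$ has the stated properties. ∎

**Remark 1.** Suppose $G$ in (12) is standard Gaussian and independent of $(\Sigma,\ell,N)$. Given $(\Sigma,\ell)$, the middle entry is then rotation invariant. So (12) is a mixture over $r_a$ of causal models with $b=0$, $c=0$, $\Sigma_E=\ell_0\Sigma$ and $\sigma^2=\ell_3$. A test of level $\alpha$ therefore has conditional mean at most $\alpha$.

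*Proof of Theorem 4.* Take $h=0$ and $\zeta=1$. By Lemmas 5 and 7 and Remark 1, the mean of the test in model (11) is at most $\alpha+o(1)$, for every density $p$.

Let $\mathcal G_n$ be the event that the spectrum of $S$ lies in $[1/B_1,B_1]$, that $|\|b_0\|^2-2\gamma|\le\epsilon_n$, and that $\mu_S^\tau$ is within Lévy distance $\epsilon_n$ of $\rho_{1,\sqrt{2\gamma}}$. By Lemma 6, $\mathbb P(\mathcal G_n)\to1$ if $\epsilon_n\to0$ slowly enough. Let $\Pi_n(\theta)$ be the mean of the test given $\theta'=\theta$ and $\mathcal G_n$. Then

$$\limsup_n\int\Pi_n(\theta)\,p(\theta)\,d\theta\le\alpha\qquad\text{for every density }p .$$

Taking $p$ uniform on shrinking balls around a given $\theta$ and diagonalizing, we find $\theta_n\to\theta$ with $\limsup\Pi_n(\theta_n)\le\alpha$. By Fatou's lemma, we also have $\liminf\Pi_n(\theta)\le\alpha$ for almost every $\theta$.

In either case, $\mathcal G_n$ depends only on $(S,\|b_0\|)$. For each large $n$ we can thus choose a value of this pair in $\mathcal G_n$ at which the power is at most its conditional average $\Pi_n$. The resulting deterministic matrices $\Sigma_E$ in (11) and their inverses are uniformly bounded, and their tracial measures converge to $\mu_\theta$. ∎

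#### Detection boundary

Let $\mathcal A_n(B,\zeta,d)$ be the class of models satisfying Assumption 2 in which $r_a$, $r_b$, $\sigma^2$ and all eigenvalues of $\Sigma_E$ lie in $[1/B,B]$, and

$$\zeta\le|c|\le B,\qquad\Delta(\mu^\tau_{\Sigma_E},r_b)\ge d .$$

**Theorem 5 (Optimal rate).** *There are absolute constants $B_0,d_0>0$ with the following property. Let $B\ge B_0$, $0<\zeta_n\le1$ and $0<d_n\le d_0$, and put $T_n=\sqrt n\,\zeta_n^2d_n$.*

1. *If $T_n\to\infty$, the test $\mathcal S(\tilde a)>\sqrt{T_n/n}$ has level tending to zero, and power tending to one uniformly on $\mathcal A_n(B,\zeta_n,d_n)$.*
2. *If $T_n$ is bounded, then for any tests with levels $\alpha_n\to0$, the infimum of the power over $\mathcal A_n(B,\zeta_n,d_n)$ tends to zero.*

We need one more lemma, which combines three classical inequalities. If a density $e^{-V}$ satisfies $0\prec mI\preceq\nabla^2V\preceq m'I$, then its covariance lies between $I/m'$ (Cramér–Rao) and $I/m$ (Brascamp and Lieb, 1976). If $W$ has density $f$ relative to a standard Gaussian vector $N$, then $\mathrm{KL}(W\|N)\le\frac12\mathbb E\|\nabla\log f(W)\|^2$ (Gross, 1975).

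**Lemma 8 (Gaussian smoothing).** *Let $G$ have density proportional to $\exp(-\|x\|^2/2+U(x))$ on $\mathbb R^n$, with $U$ smooth and even and $\|\nabla^2U\|\le k\le\frac12$. Let $N$ be an independent standard Gaussian vector, and put $W=\sqrt q\,G+\sqrt{1-q}\,N$ with $0<q<1$. Then $\mathrm{KL}(W\|N)\le4nq^2k^2$.*

*Proof.* Let $f$ be the density of $W$ relative to $N$. Differentiating the convolution gives

$$\nabla^2\log f(y)=-\frac q{1-q}I+\frac q{(1-q)^2}\operatorname{Cov}(G\mid W=y).$$

The negative log density of $G$ given $W=y$ has Hessian $(1-q)^{-1}I-\nabla^2U$. So each eigenvalue of the conditional covariance has the form $((1-q)^{-1}+e)^{-1}$ with $|e|\le k$. The corresponding eigenvalue of $\nabla^2\log f$ is $-qe/(1+e(1-q))$, of modulus at most $2qk$.

Since $f$ is even, it follows that $\|\nabla\log f(y)\|\le2qk\|y\|$. Also $G$ is centered with covariance at most $2I$, so $\mathbb E\|W\|^2\le2n$. Apply Gross's inequality. ∎

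*Proof of Theorem 5.* On the class, $\kappa\le1+B^3$ and $\|w\|\ge\zeta_n/(B^2+B^3)$, so $\beta\ge\zeta_n^2/K$. Theorem 2 gives $\mathcal S(\tilde a)\ge T_n/(K\sqrt n)-R$. Part 1 follows from Theorem 1 and Markov's inequality. We prove part 2 in three steps.

*Step 1: masking laws with different $r$ are separated.* We claim that there is an absolute constant $k_0>0$ such that

$$\|\rho_{s,r}-\rho_{s',r'}\|_*\ge k_0\min\{1,|r^2-r'^2|\}\qquad\big(s,r>0;\ s',r'\in[\tfrac12,2]\big). \tag{13}$$

Call the left side $d$. It suffices to treat $d$ below a small absolute constant. We have $|y_{s,r}-y_{s',r'}|\le2d$ on $(0,\infty)$. Since $y_{s,r}(s)=0$, formula (6) at $t=s$ gives $|s-s'|\le d(2s+2s'+r'^2)$. Hence $|s-s'|\le24d$ when $d\le\frac14$.

Solving (6) for $r^2$ gives

$$r^2=\frac{2(t-s)\big(t-s-y(t+s)\big)}{t\,y^2},\qquad y=y_{s,r}(t).$$

Take $t=4$. As $y_{s',r'}(4)$ is bounded away from zero, the right side is uniformly Lipschitz in $(s,y)$ near $(s',y_{s',r'}(4))$. Thus $|r^2-r'^2|\le Kd$, which proves (13).

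*Step 2: a random model that often lies in the class.* Take $\gamma=\frac12$. By Lemma 6 there is a constant $A$ such that, for large $n$, with probability at least $\frac34$,

$$s',\|b_0\|\in[\tfrac12,2]\qquad\text{and}\qquad\|\mu_S^\tau-\rho_{s',\|b_0\|}\|_*\le A/\sqrt n .$$

Put $B_0=8B_1$, $B_2=B_1+3$ and $d_0=k_0/(160B_2^2)$. Use model (11) with $p$ uniform on $[1,2]^4$ and

$$h_n=\frac4{k_0}\Big(d_n+\frac A{\sqrt n}\Big).$$

For large $n$ we have $10h_nB_2^2\le\frac12$. On the event above, scale invariance and (13) give

$$\Delta(\mu^\tau_{\Sigma_E},r_b)=\Delta\big(\mu_S^\tau,\sqrt{1+h_n}\,\|b_0\|\big)\ge\frac{k_0h_n}4-\frac A{\sqrt n}=d_n .$$

With probability tending to one, $\|b_h\|^2\in[\frac12,3]$ and the spectrum of $S$ lies in $[1/B_1,B_1]$. Then the spectrum of $\Sigma_E$ lies in $[1/B_0,B_0]$, and $\|\Sigma\|\le B_2$. So for large $n$ the model belongs to $\mathcal A_n(B,\zeta_n,d_n)$ with probability at least $\frac12$.

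*Step 3: its average power tends to zero.* By Lemma 7 we may evaluate the test on (12). Condition on $(\Sigma,\ell)$ with $\|\Sigma\|\le B_2$, and compare (12) with the causal mixture of Remark 1. Apply Lemmas 5 and 8 with

$$k=10h_nB_2^2,\qquad q=\frac{\zeta_n^2\ell_2^2}{\ell_1^2+\zeta_n^2\ell_2^2}\le K\zeta_n^2 .$$

The relative entropy is at most $Kn\zeta_n^4h_n^2\le K'(T_n+A)^2$, which is bounded. By the data processing inequality for the binary outcome of the test, its conditional mean is at most

$$\frac{K'(T_n+A)^2+\log2}{\log(1/\alpha_n)}\to0 .$$

So the average power in model (11) tends to zero. By Step 2, the infimum of the power over the class is at most twice this average. ∎

## 6 Methodology

The deviation requires one eigendecomposition and a maximization over one real variable.

**Algorithm 1 (Confounder detection by damped moment deviation).** The inputs are $\Sigma_X$, $\Sigma_{XY}$ and a threshold.

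1. Compute $\tilde a=\Sigma_X^{-1}\Sigma_{XY}$ and the eigenpairs $(\lambda_j,u_j)$ of $\Sigma_X$.
2. Compute
$$\mathcal S(\tilde a)=\sup_{\omega>0}\bigg|\sum_{j=1}^n\Big(\frac{\langle\tilde a,u_j\rangle^2}{\|\tilde a\|^2}-\frac1n\Big)\frac{\lambda_j}{\lambda_j+i\omega}\bigg| .$$
3. Report a confounder if $\mathcal S(\tilde a)$ exceeds the threshold.

By Theorem 1, the threshold $7/(\alpha\sqrt n)$ gives level $\alpha$. A less conservative choice with the same level is the $(1-\alpha)$-quantile of $\mathcal S(x)$ for a uniform unit vector $x$, which can be simulated given $\Sigma_X$.

The theorems above, like (3), concern population covariances. The next lemma controls the effect of estimating them.

**Lemma 9 (Plug-in error).** *Suppose $(1-\epsilon)\Sigma_X\preceq\widehat\Sigma\preceq(1+\epsilon)\Sigma_X$ and $\|\hat a-\tilde a\|\le\epsilon\|\tilde a\|$, where $\tilde a\neq0$ and $\epsilon\le\frac12$. Then the deviation computed from $(\widehat\Sigma,\hat a)$ differs from $\mathcal S(\tilde a)$ by at most $4\epsilon$.*

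*Proof.* For $t=i\omega$, let $H=\Sigma_X(\Sigma_X+t)^{-1}$ and define $\widehat H$ likewise. Then

$$\widehat H-H=t(\widehat\Sigma+t)^{-1}(\widehat\Sigma-\Sigma_X)(\Sigma_X+t)^{-1}.$$

We have $\|\widehat\Sigma^{-1/2}(\widehat\Sigma-\Sigma_X)\Sigma_X^{-1/2}\|\le\epsilon/\sqrt{1-\epsilon}$ and $\omega\lambda/|\lambda+t|^2\le\frac12$, so $\|\widehat H-H\|\le\epsilon$. Replacing $H$ by $\widehat H$ therefore changes the quadratic form and the normalized trace by at most $\epsilon$ each.

The unit vectors $u,\hat u$ along $\tilde a,\hat a$ satisfy $\|\hat u-u\|\le2\epsilon$. Since $\|H-\frac12I\|\le\frac12$,

$$|\hat u^TH\hat u-u^THu|=\big|(\hat u-u)^T(H-\tfrac12I)(\hat u+u)\big|\le2\epsilon .\qquad∎$$

Consider $L$ Gaussian observations with $L/n\to\infty$. Suppose $\|\Sigma_X^{-1}\|$ and $\tilde\sigma^2$ are bounded and $\|\tilde a\|$ is bounded away from zero in probability. The standard bounds for sample covariances and least squares then give $\epsilon=O_P(\sqrt{n/L})$. With threshold $n^{-1/4}+(n/L)^{1/4}$, the plug-in test is thus consistent in causal cases and under the hypotheses of Theorem 3.

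## 7 Conclusions

For well conditioned models, the failures of the first moment deviation fall into two groups. At the masking laws no method based on second order statistics can succeed. Everywhere else the damped moment deviation detects the confounder, and it attains the optimal rate near the masking laws. Its lower bound needs no condition on the noise spectrum, so it also covers decaying spectra and several confounders with Gaussian loadings.

The results are theoretical. We have not optimized the numerical constants or the number of samples, and we report no experiments.
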